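# The Landscape of the Second Order Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the least squares risk of the second order linear model (SLM) has spurious local minima. The features are independent, and a positive semidefinite interaction matrix of rank $k$ is fitted by a factor with $r$ columns. Skewness and kurtosis affect the answer only through the constant $\tau$ of the Moment Invertible Property (MIP), which equals $2$ for Gaussian features. At the true rank, every second order critical point of every instance is optimal if and only if $2/7\le\tau<6$. The two sides of this window behave very differently. Above it, a single extra column removes all spurious minima, whatever $k$ and $\tau$ are. Below it, the required ratio $r/k$ grows like $(2/(3\tau))^{3/2}$, and both the exponent and the constant are sharp. For the Factorization Machine, spurious minima exist up to width $d-2$. Inside the window we also prove that an alternating projected gradient method, with no correction for high order moments, converges globally and linearly from $O(kd\cdot\mathrm{polylog}\,d)$ samples per iteration. The main tool is a new sharp inequality for truncated eigendecompositions.

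## 1 Introduction

In the second order linear model (SLM), the label of $x\in\mathbb R^d$ is
$$y=w_0^*+x^\top w^*+x^\top M^*x+\xi .\tag{1}$$
We take $M^*$ positive semidefinite (PSD) of rank at most $k$. We fit an intercept $w_0$, a vector $w$ and a matrix $M=UU^\top$, where $U\in\mathbb R^{d\times r}$ and $r\ge k$. This is the Factorization Machine (FM) of Rendle (2010) with its diagonal restored. Phase retrieval and PSD rank-one matrix sensing also have labels of the form (1).

Lin, Qiu, Hong and Ye (2017) observed that the expected gradient of the squared loss contains terms proportional to the skewness and excess kurtosis of the features. They argued that these terms defeat gradient descent, and they cancelled them with estimated moments (see also Lin et al., 2019). The cancellation needs a constant $\tau$ to be positive, a condition they named the Moment Invertible Property (MIP). Their work leaves a basic question open. On which distributions does the bias really trap a gradient method, and how much overparameterization removes the traps?

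Classical landscape theorems require the loss to be nearly isotropic (Bhojanapalli et al., 2016; Ge et al., 2017). The sharpest general result is due to Zhang (2022). If the loss has condition number $\chi$ as a function of $M$, there is no spurious second order critical point when $r\geq k$ and $r>k(\chi-1)^2/4$. For the SLM, $\chi=\max\{\tau/2,2/\tau\}$. This covers $2/3<\tau<6$ at the true rank, and otherwise asks for a width of order $k\tau^2$ or $k/\tau^2$. For empirical losses with rank-one measurements, McRae (2025) gives guarantees with logarithmic overparameterization, and McRae (2026) treats regularized losses. Weighted low-rank approximation has long been known to admit local minima (Srebro and Jaakkola, 2003). We know of no earlier result that locates the transition in terms of the feature distribution.

**Contribution.** We obtain the following phase diagram for the population risk.

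| MIP constant | Worst-case width that excludes spurious points |
|---|---|
| $\tau=0$, or the diagonal-free FM | more than $d-2$, already for $k=1$ |
| $0<\tau<2/7$ | $(1+O(\sqrt\tau))\,(2/(3\tau))^{3/2}\,k$ |
| $2/7\le\tau<6$ | $k$ |
| $\tau\ge6$ | $k+1$ |

The endpoint $6$ agrees with the general theory. The endpoint $2/7$, the width $k+1$ and the $3/2$ law are new, and no argument based on the condition number alone can give them. We also treat features with different MIP constants, and we give a finite-sample convergence theorem.

Section 2 reduces the risk to a weighted approximation problem. Section 3 states the results and Section 4 presents the main arguments. Section 5 gives examples and Section 6 concludes. The appendix completes all proofs.

## 2 Notation and Background

The coordinates of $x$ are independent, with mean zero, unit variance and finite fourth moment. The noise satisfies $\mathbb E[\xi\mid x]=0$ and $\mathbb E\xi^2<\infty$. Put
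$$\kappa_i=\mathbb Ex_i^3,\qquad \tau_i=\mathbb Ex_i^4-1-\kappa_i^2,\qquad \omega_i=\tau_i/2,\qquad \bar\omega=\max\{1,\omega_1,\dots,\omega_d\}.$$
The distribution is $\tau$-MIP if all $\tau_i\ge\tau>0$. When the $\tau_i$ are equal we drop the index.

For a symmetric matrix $A$, we write $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ for its eigenvalues, $A=A_+-A_-$ for its positive and negative parts, and $\mathcal D(A)$ for its diagonal part. Its compression to a subspace $\mathcal V$ is $A_{\mathcal V}$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_2$ is the spectral norm.

The excess risk is
$$\mathcal L(w_0,w,U)=\mathbb E(y-w_0-x^\top w-x^\top UU^\top x)^2-\mathbb E\xi^2 .$$
A point is *spurious* if $\nabla\mathcal L=0$, $\nabla^2\mathcal L\succeq0$ and $\mathcal L>0$ there. A local minimum is *strict* if it is strict up to the rotations $U\mapsto UO$.

### 2.1 Learning with Gradient Descent

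Let $\Delta=M^*-M$, and let $\mathcal H$ be the operator that multiplies the $i$-th diagonal entry of a matrix by $\omega_i$. Define
$$\beta=w_0^*-w_0+\operatorname{tr}\Delta,\qquad v_i=w_i^*-w_i+\kappa_i\Delta_{ii}.$$
The residual equals
$$\beta+v^\top x+\sum_i\Delta_{ii}(x_i^2-\kappa_ix_i-1)+2\sum_{i<j}\Delta_{ij}x_ix_j+\xi .\tag{2}$$
The terms are orthogonal, and $\mathbb E(x_i^2-\kappa_ix_i-1)^2=\tau_i$. Hence
$$\mathcal L=\beta^2+\|v\|^2+4f(M),\qquad f(M)=\tfrac12\langle\Delta,\mathcal H\Delta\rangle .\tag{3}$$
The map $(w_0,w,U)\mapsto(\beta,v,U)$ is a diffeomorphism. So the spurious points and local minima of $\mathcal L$ correspond exactly to those of $U\mapsto f(UU^\top)$. The skewness bias is absorbed by the linear part of the model, and only the numbers $\tau_i$ remain.

**Definition 1.** The triple $(\tau,k,r)$ is *benign* if $\mathcal L$ has no spurious point for any dimension $d$, any features with all $\tau_i=\tau$, and any model (1) with $M^*\succeq0$ of rank at most $k$.

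## 3 The Phase Diagram

**Theorem 2.**

(a) The triple $(\tau,k,k)$ is benign for every $k$ if and only if $2/7\le\tau<6$. Strict spurious local minima exist for every $\tau\in(0,2/7)$ and every $\tau>6$.

(b) If $\tau\ge2/7$ and $r\ge k+1$, then $(\tau,k,r)$ is benign.

(c) Let $0<\tau<2/7$ and $\theta=(2-\tau)/(3\tau)$. If $r\ge(1+\theta^{3/2})k$, then $(\tau,k,r)$ is benign. If $3$ divides $k$ and
$$(r/k)^{2/3}+(r/k)^{1/3}<\theta,\tag{4}$$
then some instance with $d=r+k$ has a strict spurious local minimum.

For $k$ divisible by $3$, part (c) shows that the critical ratio $r/k$ is $(1+O(\sqrt\tau))(2/(3\tau))^{3/2}$. Since $\theta>2$, it also shows that the number of extra columns must grow linearly in $k$ as soon as $\tau<2/7$.

In the benign cases, gradient flow on $\mathcal L$ recovers the model from almost every starting point. Indeed $\mathcal L$ is a coercive polynomial, so every trajectory converges by Łojasiewicz's theorem. The center-stable manifold argument (Lee et al., 2019) then excludes saddles with a negative Hessian eigenvalue. In contrast, a strict spurious minimum traps an open set of starting points.

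The next theorem allows the coordinates to differ. It needs no upper bound on skewness or kurtosis.

**Theorem 3.** On any $\tau$-MIP distribution, $\mathcal L$ has no spurious point provided $r>8k\max\{1,2/\tau\}^{3/2}$.

We now turn to finite samples. Let $\mathcal P_k(A)$ be a nearest PSD matrix of rank at most $k$. Algorithm 1 alternates a gradient step on the linear part with a singular value projection step (Jain et al., 2010). Each $e_j$ is the residual of a fresh instance $x^{(j)}$ under the current parameters.

> **Algorithm 1: Alternating Projected Gradient Descent.** Start from any $w_0$, $w$ and $M\succeq0$ of rank at most $k$. Repeat:
>
> 1. Draw $n$ instances. Set $(w_0,w)\leftarrow(w_0,w)+\frac1n\sum_je_j\,(1,x^{(j)})$.
> 2. Draw $n$ instances. Set $M'=\mathcal P_k\big(M+\frac{\eta}{2n}\sum_je_jx^{(j)}x^{(j)\top}\big)$.
> 3. Set $w_0\leftarrow w_0-\operatorname{tr}(M'-M)$ and $M\leftarrow M'$.

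**Theorem 4.** Suppose all $\tau_i=\tau\in(2/7,6)$ and $\|x_i\|_{\psi_2}\le K$. Let $\xi$ be independent of $x$ with $\|\xi\|_{\psi_2}\le\nu$, and let $d\ge2$. There are $\gamma,c_0\in(0,1)$ and $C$, depending only on $\tau$ and $K$, with the following property. If $\eta=1/((1+\gamma)\bar\omega)$, the excess risk after $t$ rounds satisfies
$$\mathbb E\mathcal L_t\le C(1-c_0)^t\mathcal L_0+C\nu^2\,\frac{kd\log d}{n},$$
provided $n\ge Cd(k\log d+\log^5d)$.

The sample size is linear in $k$ and does not depend on the spectrum of $M^*$. The window cannot be widened. Outside $[2/7,6]$, the spurious minima of Theorem 2 are fixed points of the infinite-batch iteration for every $\eta<1/\bar\omega$, by Lemma 6(i) below. Unlike the method of Lin et al. (2017), a direct implementation of step 2 uses $O(d^2)$ working memory.

### 3.1 Non-MIP Distribution

Two-valued features have $\tau=0$. The diagonal-free FM has the risk (3) with $\omega=0$ for all features, since the third term of (2) is then absent. This $f$ is also the objective of minimum residual factor analysis (Harman and Jones, 1966).

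**Proposition 5.** If $\omega=0$, then for every $r\le d-2$ some rank-one $M^*$ has a spurious local minimum.

*Proof.* Let $M^*=zz^\top$ with $z=(1,1,0,\dots,0)^\top$. Let $u_1,u_2$ be the first two rows of $U$, and let $U'$ be the next $r$ rows. Where $\sigma_{\min}(U')\ge1$,
$$f\ge\|U'u_1\|^2+\|U'u_2\|^2+(1-u_1^\top u_2)^2\ge1.$$
Equality holds when $U'=2I$ and all other rows vanish. ∎

## 4 Theoretical Analysis

Define
$$R=\mathcal H\Delta,\qquad E=R-\Delta,\qquad\text{so that}\qquad M+R=M^*+E.\tag{5}$$
The matrix $E$ is diagonal, with $E_{ii}=(\omega_i-1)\Delta_{ii}$. At a critical point, $M$ and $R$ are complementary spectral parts of a diagonal perturbation of $M^*$.

**Lemma 6.** Every spurious point satisfies:

1. $RM=0$ and $R\preceq\bar\omega\lambda_r(M)I$;
2. $\operatorname{rank}M=r$ and $\lambda_1(R)>0$;
3. $R_{ii}\le\lambda_{r-1}(M)$ for all $i$, if $r\ge2$;
4. $\lambda_j(E)\ge\lambda_{j+k}(M+R)$ for $j\le d-k$, and in particular $\lambda_1(E)>0$.

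We refer to these as (i)–(iv). They already settle the overparameterized case with large $\tau$.

*Proof that $(\tau,k,r)$ is benign for $\tau>2$ and $r\ge k+1$.* At a spurious point, let $i$ maximize $E_{ii}$. By (iv), $E_{ii}>0$. So $\Delta_{ii}>0$ and $R_{ii}>E_{ii}$. By (iii), $M$ has at least $k$ eigenvalues that are at least $R_{ii}$. The matrix $R$ has one more, on the orthogonal complement. Thus $\lambda_{k+1}(M+R)\ge R_{ii}>\lambda_1(E)$, contradicting (iv). ∎

If $\tau=2$, then $E=0$, and (iv) excludes spurious points. If $0<\tau<2$, then
$$\mathcal D(R)=-cE,\qquad c=\frac{\omega}{1-\omega}=\frac{\tau}{2-\tau}.\tag{6}$$
So the part of $M^*+E$ discarded by the truncation would have to be negatively correlated with $E$. Our key result says how large such a correlation can be.

**Theorem 7 (Truncation inequality).** Let $M^*,M\succeq0$ with $\operatorname{rank}M^*\le k$. Let $S$ be symmetric with $SM=0$ and $S\preceq\lambda_k(M)I$. Put $E=M+S-M^*$, which need not be diagonal. Then
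$$\Phi(E,S):=\|E_+\|^2+\tfrac19\|E_-\|^2+\big\langle6E_+-\tfrac23E_-,\,S\big\rangle\ge0.$$
Equality implies $S\succeq0$.

*Proof that $(\tau,k,r)$ is benign for $2/7\le\tau<2$ and $r\ge k$.* Here $c\ge1/6$, and (6) gives
$$\Phi(E,R)=(1-6c)\big(\|E_+\|^2+\tfrac19\|E_-\|^2\big)\le0.\tag{7}$$
At a spurious point, Theorem 7 applies by (i) and forces $R\succeq0$. Then $E\preceq0$ by (6), contradicting (iv). ∎

The range $2<\tau<6$ follows from Zhang (2022). We give a version of his argument in the form that Theorem 4 needs.

**Lemma 8.** Let $M^*,M\succeq0$ have rank at most $k$. Let $S$ be symmetric with $SM=0$ and $S\preceq3\lambda_k(M)I$. Then $E=S-\Delta$ satisfies $2\langle E,\Delta\rangle\le\|E\|^2$.

For $2<\tau<6$, the matrix $E$ in (5) has $\langle E,\Delta\rangle=\|E\|^2/(\omega-1)$, with $\omega-1<2$. At a spurious point with $r=k$, Lemma 8 therefore gives $E=0$, contradicting (iv).

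**Lemma 9.** If $0<\tau<2/7$, every spurious point satisfies $\operatorname{tr}E_+\le\theta^{3/2}k\,\lambda_r(M)$.

By (ii) and (iv), $\operatorname{tr}E_+>(r-k)\lambda_r(M)$. So Lemma 9 gives the first half of Theorem 2(c). Proposition 5 and the next lemma supply all the negative statements and complete the proof of Theorem 2.

**Lemma 10.** If $3\mid k$ and (4) holds, some instance with $d=r+k$ has a strict spurious local minimum. If $\tau\ge6$, some instance with $k=r=1$ has a spurious point, which is a strict local minimum when $\tau>6$.

## 5 Numerical Examples

The following values are computed from the moments of the standardized distributions.

| Distribution | $\tau$ | Width that suffices |
|---|---|---|
| Uniform on an interval | $4/5$ | $k$ |
| Binomial with $N\ge2$ trials | $2-2/N$ | $k$ |
| $\min\{g,0\}$, $g$ Gaussian | $\approx1.72$ | $k$ |
| Gaussian, or Poisson of any rate | $2$ | $k$ |
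| Exponential | $4$ | $k$ |
| Gaussian times Bernoulli$(q)$, $q\le3/7$ | $3/q-1$ | $k+1$ |

Poisson features can be arbitrarily skewed, yet they have the Gaussian landscape. The third row is the distribution on which Lin et al. (2017) report that gradient descent fails. In our parameterization its risk has no spurious point.

Here is a spurious minimum that can be checked by hand. Take $\tau=2/9$, $d=6$ and $k=r=3$. Let $Q=I_3-\frac13\mathbf 1\mathbf 1^\top$, $z=(7,7,7,-9,-9,-9)^\top$ and $s=(1,1,1,-1,-1,-1)^\top$. Set
$$M^*=zz^\top+(0\oplus90Q),\qquad M=60ss^\top+(24Q\oplus0).$$
Then $R=(0\oplus18Q)-3\cdot\mathbf 1\mathbf 1^\top$ and $RM=0$. Up to a factor $24$, this is the construction of Appendix F with $\epsilon=1/4$, $\sigma=3/4$ and $\mu=15$. It is a strict local minimum because $\sigma/(\mu-\sigma)=1/19<c=1/8$.

## 6 Conclusion

The MIP constant was introduced to make a moment correction possible. It turns out to govern the landscape of the uncorrected risk as well. Heavy tails cost one extra column, while nearly binary features cost a factor of order $\tau^{-3/2}$ in width.

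Three questions remain. We expect (4) to be the exact boundary for every ratio $r/k$, but have proved this only at $r=k$ and asymptotically. Our landscape theorems concern the population risk, and the empirical landscape with $\tilde O(kd)$ samples is not covered. Finally, the thresholds may differ for indefinite $M^*$ or for a model without an intercept.

## A Preliminary

We use four standard facts.

**Weyl's inequality.** If $B$ is symmetric of rank at most $k$, then $\lambda_j(A-B)\ge\lambda_{j+k}(A)$.

**Jensen's inequality for traces.** If $h\ge0$ is convex on an interval containing the spectrum of $A$, and the $z_j$ are orthonormal, then $\operatorname{tr}h(A)\ge\sum_jh(z_j^\top Az_j)$.

**Hanson–Wright inequality** (Rudelson and Vershynin, 2013). If $\|x_i\|_{\psi_2}\le K$, then $\|x^\top Ax-\operatorname{tr}A\|_{L^p}\le CK^2p\|A\|$ for $p\ge1$.

**Matrix second moment bound** (Tropp, 2016). Independent centered symmetric $d\times d$ matrices $Y_j$ satisfy
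$$\mathbb E\Big\|\sum_jY_j\Big\|_2^2\le C\log(2d)\Big\|\sum_j\mathbb EY_j^2\Big\|_2+C\log^2(2d)\,\mathbb E\max_j\|Y_j\|_2^2 .$$

## B Proof of Lemma 6

Expanding $f$ along $U+tV$ gives the conditions $RU=0$ and
$$\langle R,VV^\top\rangle\le\tfrac12\langle\dot M,\mathcal H\dot M\rangle,\qquad\dot M=UV^\top+VU^\top.\tag{8}$$
Parts (i) and (ii) are standard (see Ha et al., 2020).

(i) Take $V=zq^\top$, where $z\perp\operatorname{range}U$ is a unit vector and $q$ is a bottom unit eigenvector of $U^\top U$. Then (8) gives $z^\top Rz\le\bar\omega\|Uq\|^2$.

(ii) If $R\preceq0$, then $2f=\langle R,\Delta\rangle=\langle R,M^*\rangle\le0$. So $\lambda_1(R)>0$, and the previous inequality forces $Uq\ne0$.

(iii) Let $q$ be a unit vector in the span of the two bottom eigenvectors of $U^\top U$, orthogonal to the $i$-th row of $U$. Let $V$ have $i$-th row $q^\top$ and all other rows zero. Then $\dot M$ has zero diagonal, and (8) reads $R_{ii}\le\|Uq\|^2\le\lambda_{r-1}(M)$.

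(iv) Apply Weyl's inequality to (5). By (ii), $M+R$ has at least $r+1>k$ positive eigenvalues. ∎

## C Proof of Theorem 7

Put $P=E_+$ and $Q=E_-/3$. Then $PQ=0$ and
$$\Phi=\|P\|^2+\|Q\|^2+\langle6P-2Q,S\rangle.$$
Let $\mathcal N$ be the range of $S_-$. Subscripts $0$ and $1$ denote compressions to $\mathcal N$ and $\mathcal N^\perp$. Put $T=(S_-)_0$.

*The negative part of $S$.* Compressing $M+S=M^*+P-3Q$ to $\mathcal N$ gives $3Q_0=T+P_0+M_0^*$. Substituting for $Q_0$,
$$8\langle P_0,Q_0\rangle-\langle6P_0-2Q_0,T\rangle=\tfrac23\|T-2P_0\|^2+\tfrac23\langle4P_0+T,M_0^*\rangle\ge0.\tag{9}$$

*A reflection.* Let $J$ equal $-I$ on $\mathcal N$ and $I$ on $\mathcal N^\perp$. Since $PQ=0$, we have $\langle JPJ,Q\rangle=4\langle P_0,Q_0\rangle$. With $H=P_1-Q_1$, it follows that
$$\|P\|^2+\|Q\|^2-8\langle P_0,Q_0\rangle=\|JPJ-Q\|^2\ge\|H\|^2.\tag{10}$$

*The positive part of $S$.* Both $S_+$ and $M$ are supported on $\mathcal N^\perp$. We have $\langle6P-2Q,S_+\rangle\ge2\langle H,S_+\rangle\ge-2\|H_-\|\|S_+\|$. Together with (9) and (10), this gives
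$$\Phi\ge\|H\|^2-2\|H_-\|\|S_+\|\ge\|H_+\|^2-\|S_+\|^2 .$$
Now $H\succeq E_1=(M+S_+)_1-M_1^*$. For $j\le\operatorname{rank}S_+$, Weyl's inequality gives
$$\lambda_j(H)\ge\lambda_{j+k}(M+S_+)\ge\lambda_j(S_+),$$
where the second step uses $SM=0$ and $\lambda_k(M)\ge\lambda_1(S)$. Hence $\|H_+\|\ge\|S_+\|$ and $\Phi\ge0$.

*Equality.* If $\Phi=0$, then (9) vanishes, so $T=2P_0$ and $\langle T,M_0^*\rangle=0$. As $T$ is positive definite on $\mathcal N$, the matrix $M^*$ vanishes on $\mathcal N$. Then $Ez=Sz$ for all $z\in\mathcal N$, so $\mathcal N$ is spanned by eigenvectors of $E$ with negative eigenvalues. Therefore $P_0=0$ and $T=0$. ∎

## D Proof of Lemma 8

The claim is equivalent to $\|S\|^2-4\langle S,\Delta\rangle+3\|\Delta\|^2\ge0$. Let $\lambda=\lambda_k(M)$. If $\lambda=0$, then $\langle S,\Delta\rangle=\langle S,M^*\rangle\le0$ and we are done.

Otherwise let $\Pi$ project onto the range of $M$. Write $M^*=ZZ^\top$ with $k$ columns $z_j$, chosen so that the vectors $(I-\Pi)z_j$ are orthogonal. Let $n_j=\|(I-\Pi)z_j\|^2$ and $g_j=\|\Pi z_j\|^2$. Let $s_j\le3\lambda$ be the Rayleigh quotient of $S$ at $(I-\Pi)z_j$, or $0$ if that vector vanishes. Then $\|S\|^2\ge\sum s_j^2$ and $\langle S,\Delta\rangle=\sum s_jn_j$.

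On the range of $M$, the matrix $\Pi M^*\Pi$ has the same spectrum as $Z^\top\Pi Z$, whose diagonal is $(g_j)$. Since $M\succeq\lambda\Pi$, Jensen's inequality gives $\|\Pi M^*\Pi-M\|^2\ge\sum(\lambda-g_j)_+^2$. Adding the other blocks of $\Delta$,
$$\|\Delta\|^2\ge\sum_j\big[n_j^2+2g_jn_j+(\lambda-g_j)_+^2\big]\ge\sum_j\big[n_j^2+\min\{n_j,\lambda\}^2\big].$$
It remains to show that $(s_j-2n_j)^2-n_j^2+3\min\{n_j,\lambda\}^2\ge0$. This is clear if $n_j\le3\lambda/2$. Otherwise the expression is at least $(2n_j-3\lambda)^2-n_j^2+3\lambda^2=3(n_j-2\lambda)^2$. ∎

## E Proof of Lemma 9

Rescale so that $\lambda_r(M)=1$. Then $R\preceq I$. Put $\alpha=\sqrt\theta\ge1$, so that $c=1/(3\alpha^2)$, and put $L=E_-$. Define
$$\varphi(e)=\begin{cases}4\alpha,&e>0,\\ e-\alpha^2,&e\le0,\end{cases}\qquad h(\ell)=\frac{\ell(\ell+\alpha^2)}{3\alpha^2}\ge\ell-\frac{\alpha^2}3 .$$
Pairing (6) with the diagonal matrix $G=\varphi(E)$ gives
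$$0=\frac4{3\alpha}\operatorname{tr}E_++\operatorname{tr}h(L)+\langle G,R\rangle.\tag{11}$$

*Reduction to $k$ dimensions.* Let $W$ project onto $\ker M\cap\ker M^*$, and let $\mathcal T$ be the orthogonal complement of this space within $\ker M$. Then
$$\dim\mathcal T\le k,\qquad RW=EW.\tag{12}$$
So $R=(I-W)R(I-W)+EW+WE(I-W)$, and the first term is supported on $\mathcal T$. We have $\operatorname{tr}(GEW)\ge0$ because $GE\succeq0$. Since $\varphi$ is nondecreasing,
$$\operatorname{tr}\big(GWE(I-W)\big)=\tfrac12\sum_{i,j}(G_{ii}-G_{jj})(E_{ii}-E_{jj})W_{ij}^2\ge0.$$
Hence $\langle G,R\rangle\ge\langle G_{\mathcal T},R_{\mathcal T}\rangle$.

*Reduction to scalars.* Let $B$ project onto the coordinates where $E_{ii}\le0$, so that $G=4\alpha(I-B)-\alpha^2B-L$. Let $z_j$ be an orthonormal eigenbasis of $B_{\mathcal T}$, with eigenvalues $b_j\in[0,1]$. Put $\rho_j=-z_j^\top Rz_j\ge-1$. Write $z_j^\top Lz_j=b_j\ell_j$, with $\ell_j=0$ if $b_j=0$.

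The vectors $Bz_j/\sqrt{b_j}$ with $b_j>0$ are orthonormal, so $\operatorname{tr}h(L)\ge\sum h(\ell_j)$. By (5), $L_{\mathcal T}\succeq-R_{\mathcal T}$. This gives $b_j\ell_j\ge\rho_j$. Because $I-R_{\mathcal T}\succeq0$, it also gives
$$-\langle L_{\mathcal T},R_{\mathcal T}\rangle\ge\langle-R_{\mathcal T},I-R_{\mathcal T}\rangle-\operatorname{tr}L_{\mathcal T}\ge\sum_j(\rho_j+\rho_j^2-b_j\ell_j).$$
Substituting into (11),
$$0\ge\frac4{3\alpha}\operatorname{tr}E_++\sum_j\Big(\Psi_j-\frac43\alpha^2\Big),$$
where, dropping the index $j$,
$$\Psi=(1-b)\ell+\rho+\rho^2+\alpha^2(1+b\rho)-4\alpha(1-b)\rho .$$
If $\rho\le0$, then $\Psi\ge(1+\rho)(\alpha^2+\rho)\ge0$. If $\rho>0$, then $b>0$ and $\ell\ge\rho/b$, so
$$\Psi\ge\rho(1/b+\alpha^2b)+(\rho^2+\alpha^2)-4\alpha\rho\ge0.$$
There are at most $k$ indices $j$. Therefore $\operatorname{tr}E_+\le\alpha^3k$. ∎

## F Proof of Lemma 10

**Small $\tau$.** Let $m=k/3$ and $\alpha=(r/k)^{1/3}$. Condition (4) says that $t:=3c\alpha(1+\alpha)<1$. For a small $\epsilon>0$, set
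$$a=\frac\alpha{1+\alpha},\quad b=1-a,\quad\rho=t\alpha,\quad\ell=\frac{\rho+a+\epsilon}b,\quad\sigma=\frac{3c\ell+\rho b}2 .$$
As $\epsilon\to0$, $\sigma$ tends to $(t^2+t)/2\in(0,1)$.

Write $\mathbb R^d=\mathbb R^r\oplus\mathbb R^k$. By the Schur–Horn theorem, there are orthonormal $p_1,\dots,p_m\in\mathbb R^r$ and $q_1,\dots,q_m\in\mathbb R^k$ whose projectors have constant diagonals $m/r$ and $1/3$. Let $Q$ project onto the complement of the $q_j$ in $\mathbb R^k$. Define
$$E=I_r\oplus(-\ell I_k),\qquad u_j=\sqrt a\,p_j+\sqrt b\,q_j,\qquad z_j=(E+\rho I)u_j,$$
$$M^*=(\ell+\sigma)Q+\epsilon^{-1}\sum_jz_jz_j^\top .$$
This matrix is PSD of rank $2m+m=k$, and $z_j^\top u_j=-\epsilon$. The eigenvalues of $M^*+E$ are:

- $-\rho$ on each $u_j$;
- $\mu=1-\ell+\rho+\|z_j\|^2/\epsilon$ on the complement of $u_j$ in $\operatorname{span}\{p_j,q_j\}$;
- $1$ on the complement of the $p_j$ in $\mathbb R^r$;
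- $\sigma$ on the range of $Q$.

Since $\|z_j\|^2\ge a$, we have $\mu\to\infty$ as $\epsilon\to0$. For small $\epsilon$, the top $r$ eigenvalues are the copies of $\mu$ and $1$. Let $M$ be this spectral part. The remainder is $R=\sigma Q-\rho\sum u_ju_j^\top$. Its diagonal is $-\rho am/r=-c$ on the first block and $(2\sigma-\rho b)/3=c\ell$ on the second. So $\mathcal D(R)=-cE$.

For every symmetric $M'$,
$$f(M')=\min_{D\text{ diagonal}}\ \tfrac12\|M^*+D-M'\|^2+\tfrac c2\|D\|^2 .$$
The minimizer $D(M')$ is continuous in $M'$, and $\mathcal D(R)=-cE$ says that $D(M)=E$. In particular $f(M)>0$. For PSD $M'$ of rank at most $r$ near $M$, we therefore have
$$f(M')\ge g(D(M')),\qquad g(D)=\tfrac12\sum_{j>r}\lambda_j(M^*+D)^2+\tfrac c2\|D\|^2,$$
with equality exactly when $M'=\mathcal P_r(M^*+D(M'))$. So it suffices to show that $E$ is a strict local minimum of $g$.

The spectral gap makes $g$ smooth near $E$, and $\nabla g(E)=\mathcal D(R)+cE=0$. Let $\lambda_i$ be the eigenvalues of $M^*+E$, and let $\tilde D$ be a diagonal direction $D$ written in its eigenbasis. Second order eigenvalue perturbation gives
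$$\nabla^2g(E)[D,D]=c\|D\|^2+\sum_{i,j>r}\tilde D_{ij}^2-2\sum_{i\le r<j}\frac{\lambda_j}{\lambda_i-\lambda_j}\tilde D_{ij}^2 .$$
Only terms with $\lambda_j=\sigma$ contribute negatively. If also $\lambda_i=1$, the two eigenvectors have disjoint supports, so $\tilde D_{ij}=0$. The Hessian is thus at least $(c-\sigma/(\mu-\sigma))\|D\|^2$, which is positive for small $\epsilon$.

**Large $\tau$.** The following is an adaptation of the rank-one example of Zhang et al. (2018). Take $d=2$, $M^*=\mathbf 1\mathbf 1^\top$ and $U=(t+s,\,t-s)^\top$. Then
$$f=\omega\big[(s^2+t^2-1)^2+4s^2t^2\big]+(t^2-s^2-1)^2 .$$
On $t=0$, this is positive and has a nondegenerate minimum at $s^2=(\omega-1)/(\omega+1)$. At that point the derivative with respect to $t^2$ is $4\omega(\omega-3)/(\omega+1)$. The Hessian is therefore PSD for $\omega\ge3$ and positive definite for $\omega>3$. ∎

## G Proof of Theorem 3

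Let $\omega=\min\{1,\tau/2\}$, and suppose there is a spurious point with $r>8k\omega^{-3/2}$. Put $\sigma=\lambda_1(R)$ and $\mathcal E=\langle R,\Delta\rangle\ge\omega\|\Delta\|^2$. The compression of $M^*$ to $\ker M$ equals that of $\Delta$ and has rank at most $k$. So $\mathcal E=\langle R,M^*\rangle\le\sigma\sqrt k\|\Delta\|$, which gives
$$\sqrt{\mathcal E}\le\sigma\sqrt{k/\omega}.\tag{13}$$

*Bounding $\sigma$.* We use a random tangent direction, as in McRae and Boumal (2024). Let $m=1+\lceil2\sqrt{k/\omega}\rceil\le r$ and $\lambda=\lambda_{r-m+1}(M)$. Rotate $U$ so that its last $m$ columns form a matrix of squared spectral norm $\lambda$. Let $p_i\in\mathbb R^m$ be a unit vector of which the $i$-th row of that matrix is a multiple. Let $z$ be a top unit eigenvector of $R$, and let $g\sim N(0,I_m)$.

Take $V$ supported on the last $m$ columns, with rows $z_i(I-p_ip_i^\top)g$. Then $\dot M$ has zero diagonal, and
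$$\mathbb E(VV^\top)_{ij}=z_iz_j\big[(m-1)-(1-(p_i^\top p_j)^2)\big].$$
The off-diagonal part of $R$ has norm at most $\sqrt{\mathcal E}$. Averaging (8) gives $(m-1)\sigma-\sqrt{\mathcal E}\le2(m-1)\lambda$. By (13), $\sigma\le4\lambda$.

*Counting coordinates.* Let $J=\{i:E_{ii}\ge\lambda\}$, with coordinate projector $P$. By Lemma 6(iv), $|J|\ge r-m+1-k$. If $i\in J$ had $\omega_i\ge1$, then $R_{ii}>\lambda$, contradicting Lemma 6(iii). So every $i\in J$ has $\omega_i<1$ and $R_{ii}\le-\omega\lambda$. It also follows that $\|PR\|^2\le\mathcal E$.

Take $W$ and $\mathcal T$ as in (12). Then $\operatorname{tr}(PRW)=\operatorname{tr}(PEW)\ge0$, and $PR(I-W)$ has rank at most $k$. Hence
$$\omega\lambda|J|\le-\operatorname{tr}(PR)\le\sqrt k\,\|PR\|\le4k\lambda/\sqrt\omega .$$
So $r\le k+(m-1)+4k\omega^{-3/2}\le8k\omega^{-3/2}$, a contradiction. ∎

## H Proof of Theorem 4

All constants depend only on $\tau$ and $K$.

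**Step 1: stability.** We claim that there is $\epsilon_0\in(0,1)$ such that, whenever $M\succeq0$ has rank at most $k$, $SM=0$ and $S\preceq\bar\omega\lambda_k(M)I$,
$$\|S-\mathcal H\Delta\|\ge\epsilon_0\|\Delta\|.\tag{14}$$
Normalize $\|\Delta\|=1$, and suppose the left side is $\epsilon\le1/8$. Put $E'=S-\Delta$ and $E=\mathcal H\Delta-\Delta$. Weyl's inequality gives $\lambda_j(E')\ge\lambda_j(S)/3$ whenever $\lambda_j(S)>0$. Also $E'\preceq M+S$ gives $\|E'_-\|\ge\|S_-\|$. So $1\le\|S\|+\|E'\|\le4\|E'\|$, and $\|E\|\ge1/8$. In particular $\omega\ne1$.

If $\omega<1$, apply Theorem 7 and (7). The maps $A\mapsto A_\pm$ are $1$-Lipschitz, so
$$0\le\Phi(E',S)\le-\tfrac19(6c-1)\|E\|^2+C\epsilon .$$
If $\omega>1$, Lemma 8 gives
$$0\le\|E'\|^2-2\langle E',\Delta\rangle\le-\frac{3-\omega}{\omega-1}\|E\|^2+C\epsilon .$$
In both cases $\epsilon$ is bounded below, which proves (14).

**Step 2: one projection.** Set $\gamma=\epsilon_0/12$. Let $M'=\mathcal P_k(M+\eta(R+N))$, where $N$ is a symmetric error. We compare it with a shorter noiseless step,
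$$M^\circ=\mathcal P_k(M+\eta^\circ R),\qquad\eta^\circ=1/((1+2\gamma)\bar\omega).$$
Put $s=\|M'-M\|$, $s^\circ=\|M^\circ-M\|$ and $\Delta^\circ=M^*-M^\circ$.

The matrix $S=(R-(M^\circ-M)/\eta^\circ)/(1+2\gamma)$ satisfies the hypotheses of Step 1 at $M^\circ$. Moreover $\|S-\mathcal H\Delta^\circ\|\le3s^\circ+6\gamma\|\Delta^\circ\|$. So (14) gives $\|\Delta^\circ\|\le6s^\circ/\epsilon_0$, and hence $\|\Delta\|\le Cs^\circ$.

Let $q(Z)=\langle R,Z-M\rangle-\|Z-M\|^2/(2\eta)$. Optimality of $M^\circ$ against $M$ gives $q(M^\circ)\ge\gamma(s^\circ)^2/2$. Optimality of $M'$ against $M^\circ$ gives
$$q(M')\ge q(M^\circ)-\sqrt{2k}\,\|N\|_2(s+s^\circ).$$
Finally, $\mathcal H\preceq\bar\omega I$ gives $f(M')\le f(M)-q(M')-\gamma s^2/2$. Combining these,
$$f(M')\le f(M)-\frac\gamma4(s^\circ)^2+\frac{4k}\gamma\|N\|_2^2\le(1-c_1)f(M)+Ck\|N\|_2^2\tag{15}$$
for some $c_1\in(0,1)$.

**Step 3: sampling error.** Condition on the state at the start of round $t$. By (2), (3) and the Hanson–Wright inequality, a residual at excess risk $\mathcal L$ satisfies $\|e\|_{L^p}\le Cp(\sqrt{\mathcal L}+\nu)$.

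Since $\mathbb E[e\,(1,x)]=(\beta,v)$, the first step of Algorithm 1 leaves only sampling error in $(\beta,v)$. After it,
$$\mathbb E(\beta^2+\|v\|^2)\le C\frac dn(\mathcal L_t+\nu^2).$$
In the second step, (2) gives
$$\tfrac12\mathbb E[e\,xx^\top]=R+\tfrac12\operatorname{diag}(\beta+\kappa_iv_i).$$
Let $\mathcal L'$ be the excess risk at that moment, so that $\mathbb E\mathcal L'\le C(\mathcal L_t+\nu^2)$. Hölder's inequality and moments of order $\log n$ give
$$\big\|\mathbb E[e^2\|x\|^2xx^\top]\big\|_2\le Cd(\mathcal L'+\nu^2),\qquad\mathbb E\max_je_j^2\|x^{(j)}\|^4\le Cd^2\log^4n\,(\mathcal L'+\nu^2).$$
The assumption on $n$ implies $n\ge d\log^5n$. By the matrix second moment bound, the total error $N$ therefore satisfies
$$k\,\mathbb E\|N\|_2^2\le C\delta(\mathcal L_t+\nu^2),\qquad\delta=kd\log d/n .$$

**Step 4: recursion.** The third step of Algorithm 1 keeps $\beta$ fixed and changes $v$ by at most $Cs$. Also $s^2\le C(f(M)+f(M'))$. Let $F_t$ and $\Lambda_t$ be the expectations of $f$ and $\mathcal L$ after $t$ rounds. By (15), for some $C_1\ge1$,
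$$F_{t+1}\le(1-c_1)F_t+C_1\delta(\Lambda_t+\nu^2),\qquad\Lambda_{t+1}\le C_1F_t+C_1\delta(\Lambda_t+\nu^2).$$
Put $Y_t=F_t+\frac{c_1}{2C_1}\Lambda_t$. The assumption on $n$ makes $\delta$ small enough that
$$Y_{t+1}\le(1-c_1/2)Y_t+2C_1\delta\nu^2 .$$
Iterating, and using $Y_0\le\mathcal L_0$, proves the theorem. ∎
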